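# A Sharp Bound on the Number of Sub-windows, and Semiparametric Efficiency, for Clustered Point Processes with Active and Inactive States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records of human activity often consist of bursts separated by long pauses. Zhang et al. (2022) model such records by a point process with active and inactive states, which they fit by cutting an observation period of length $T$ into $M$ sub-windows. Their central limit theorem requires $M=O(T^{2/5})$ and a parametric parent hazard, and it assumes identifiability and nonsingular information. In this article, we prove identifiability and nonsingularity at every interior point of a bounded parameter set. We then show that their estimator is asymptotically normal and efficient whenever $M=o(T^{1/2})$. For the six scalar parameters and other smooth linear functionals, this remains true when the periodic log-hazard is an unknown Hölder function of order above $1/2$, fitted by splines with a suitably growing number of knots.

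The exponent $1/2$ is sharp. Consider whole-day sub-windows that are long relative to the square root of the basis dimension. Then $M=o(T^{1/2})$ is necessary for all these functionals to be correctly centered. Necessity holds at every parameter in the spline setting. With a fixed basis, it holds at almost every parameter whose offspring rates are at least the mean parent hazard. Finally, an overlapping version of the criterion stays efficient for $M$ up to a constant multiple of $T/\log T$.

**Keywords:** boundary bias; clustered point processes; composite likelihood; identifiability; semiparametric efficiency; splines.

## 1. Introduction

Users of social media tend to publish several posts in quick succession and then fall silent. Zhang et al. (2022) describe this behavior by a point process whose events arrive in non-overlapping episodes. Episode boundaries are unobserved, so the likelihood is a sum over exponentially many labelings. They therefore divide the observation period into $M$ sub-windows and treat each one as if no episode crossed its ends. Their main result, Theorem 3, states that the resulting estimator is asymptotically normal, with a sandwich covariance, when $M=O(T^{2/5})$. It assumes identifiability conditions, two positive definite Hessians and a correctly specified parametric hazard. It does not say how many cuts can really be tolerated, or whether cutting loses information.

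Related work falls into two groups. The first studies block likelihoods. Rydén (1994) introduced split data likelihoods for hidden Markov models, and Guillou et al. (2015) used the idea for seasonal Markov-modulated Poisson processes. Tadić and Doucet (2017) bound the bias of a block score by a multiple of the reciprocal block length. Azzalini (1983) and Wang and Srivastava (2021) condition on the recent past instead of discarding it.

The second group studies the full likelihood of hidden Markov and semi-Markov models (Bickel et al., 1998; Douc et al., 2004; Barbu and Limnios, 2006). Douc (2005) gives a criterion for nonsingular information. Moss and Rousseau (2022) obtain semiparametric efficiency and an inversion inequality for finitely many states with linearly independent emission laws. Touron (2018) uses linear independence to identify seasonal models. In the present model, infinitely many hidden states share three gap distributions, and even these three may coincide.

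In this article, we improve the theorem of Zhang et al. in four ways.

1. Identifiability and nonsingularity are proved instead of assumed (Theorem 1).
2. The range $M=O(T^{2/5})$ is extended to $M=o(T^{1/2})$, and the estimator is shown to be efficient. The log-hazard may be an unknown function of smoothness above $1/2$ (Theorem 2).
3. The exponent $1/2$ is shown to be sharp for whole-day sub-windows, at the parameters described in the abstract (Theorem 3).
4. Overlapping sub-windows are shown to allow $M$ of order $T/\log T$ (Theorem 4).

We control likelihood derivatives by conditional forgetting, following Bickel et al. (1998, 2002) and Douc et al. (2004). We treat sieve functionals through a Riesz representer, following Shen (1997) and Chen et al. (2009). The main new steps are an identification argument based on the poles of a generating function, and two proofs that the boundary bias does not vanish.

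Section 2 recalls the model and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the supplementary material.

## 2. Model formulation

Time is measured in days. Each event has an observed mark $x\in\{0,1\}$, indicating a repost or an original post. An episode consists of $1+\mathrm{Pois}(\gamma)$ segments with alternating marks. Its first mark is $x$ with probability $\alpha_x$, where $\alpha_1=\alpha$ and $\alpha_0=1-\alpha$. A segment with mark $x$ has $1+\mathrm{Pois}(\mu_x)$ events. All these draws are independent.

The first event of an episode is its *parent*. After the previous episode ends, the parent arrives with hazard $\lambda(t)=e^{g(t)}$, where $g$ has period one. Every other event is an *offspring*, and follows an exponential gap of rate $\rho_x$, where $x$ is its mark. We call an offspring a *repeat* if it has the mark of its predecessor, and a *switch* otherwise.

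The model has a hidden Markov state $Z_t$. We put $Z_t=\partial$ if the next event is a parent. Otherwise $Z_t=(x,j,k)$, meaning that the next event has mark $x$ and is followed by $j$ more events in its segment and $k$ more segments in its episode. As in Zhang et al., $Z_0=\partial$.

Write $\theta=(\eta,g)$ with $\eta=(\alpha,\gamma,\mu_1,\mu_0,\rho_1,\rho_0)$. We regard $\theta$ as an element of the Hilbert space $\mathbb H=\mathbb R^6\times L^2[0,1)$, with norm $\|\cdot\|$, and extend all functions periodically. For $v=(v_\eta,v_g)$, let $\bar v(t)=|v_\eta|+|v_g(t)|$. Let $\|v\|_1$ and $\|v\|_\infty$ be the corresponding norms of $\bar v$ over one period. The parameter set is
$$
\Theta=\mathcal E\times\{g:\ \sup|g|\le g_{\max}\},
$$
where $\mathcal E$ is any compact box in $(0,1)\times(0,\infty)^5$ and $g_{\max}$ is any constant. The true value $\theta_0=(\eta_0,g_0)$ is interior to $\Theta$ for $\|\cdot\|_\infty$.

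We write $P$ for the true law and $p_T(\theta)$ for the exact likelihood on $(0,T]$. We write $P^\circ$ for the version of the process on $\mathbb R$ that is invariant under integer shifts (see Lemma 1).

## 3. Estimation

### 3.1 Composite likelihood

Let a window $W=(a,b]$ contain events $t_1<\dots<t_n$. Put $y_l=1$ if event $l$ is a parent and $y_l=0$ otherwise, with $y_1=y_{n+1}=1$. Let $l(t)$ be the index of the first event at or after $t$, or $n+1$ if there is none. Parents, repeats and switches with mark $x$ have the respective weights
$$
\pi_x(t)=\alpha_xe^{-\gamma-\mu_x}\lambda(t),\qquad \omega_x=\mu_x\rho_x,\qquad \sigma_x=\gamma e^{-\mu_x}\rho_x. \tag{1}
$$
At an event time, let $\varphi_t(\theta)$ be the logarithm of that event's weight. At other times, let it be $-\lambda(t)$ if $y_{l(t)}=1$, and $-\rho_{x_{l(t)}}$ if not. Thus $\varphi_t$ depends on the labels only through $y_{l(t)}$.

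Let $\mathsf m$ be Lebesgue measure plus the counting measure of the events. The sub-window likelihood of Zhang et al. can be written as
$$
f_W(\theta)=\sum_y h(x,y)\exp\Big\{\int_W\varphi_t(\theta)\,\mathsf m(dt)\Big\}. \tag{2}
$$
Here $h(x,y)$ has a factor $1/k!$ for each episode with $k$ switches, and a factor $1/j!$ for each segment with $j$ repeats. This is the joint density of the data and $\{Z_b=\partial\}$, given $Z_a=\partial$.

With $\ell_W=\ell_{a,b}=\log f_W$ and $s=T/M\ge1$, their criterion is
$$
\ell^c(\theta)=\sum_{m=1}^M\ell_{(m-1)s,\,ms}(\theta).
$$
Let $\mathcal S$ be a $q$-dimensional space of continuous periodic functions. Let $\Theta_T$ be a compact subset of $\Theta\cap(\mathbb R^6\times\mathcal S)$ that contains every point of $\mathbb R^6\times\mathcal S$ within some fixed $\|\cdot\|_\infty$-distance of $\theta_0$. The estimator $\hat\theta$ is any measurable maximizer of $\ell^c$ over $\Theta_T$.

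### 3.2 Overlapping sub-windows and computation

For $M\ge2$, let $\tilde\theta$ maximize over $\Theta_T$ the criterion
$$
\ell^o(\theta)=\sum_{m=1}^{M-1}\ell_{(m-1)s,\,(m+1)s}(\theta)-\sum_{m=2}^{M-1}\ell_{(m-1)s,\,ms}(\theta).
$$
This applies the conditioning device of Azzalini (1983) and Wang and Srivastava (2021) to (2).

Neither criterion requires enumerating the labels. Let $e(i,j)$ be the factor in (2) of an episode made of events $i,\dots,j$, including the gap before event $i$. The usual semi-Markov forward recursion (Yu, 2010) gives
$$
F_0=1,\qquad F_j=\sum_{i\le j}F_{i-1}e(i,j),\qquad f_W=F_n\exp\Big(-\int_{t_n}^b\lambda\Big).
$$
Given the values and integrals of $\lambda$, this takes $O(n^2)$ operations. One evaluation of either criterion therefore has expected cost $O(Ts)$.

## 4. Theoretical properties

In this section, $D$ denotes differentiation in $\theta$. For bounded $v,w\in\mathbb H$, define
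$$
S_T(v)=T^{-1/2}D\ell_{0,T}(\theta_0)[v],\qquad 
\langle\mathcal Iv,w\rangle=-\lim_{T\to\infty}T^{-1}E^\circ D^2\ell_{0,T}(\theta_0)[v,w].
$$

**Theorem 1.** *For every interior point $\theta_0$ of $\Theta$, there are $c,C>0$ such that the following hold.*

*(a) The limit $K(\theta)=\lim T^{-1}E\log\{p_T(\theta_0)/p_T(\theta)\}$ exists, and*
$$
c\|\theta-\theta_0\|^2\le K(\theta)\le C\|\theta-\theta_0\|^2\qquad\text{for all }\theta\in\Theta.
$$

*(b) $\mathcal I$ extends to a bounded self-adjoint operator on $\mathbb H$ with $\langle\mathcal Iv,v\rangle\ge c\|v\|^2$.*

*(c) For bounded $v$, $S_T(v)$ converges in distribution to $N(0,\langle\mathcal Iv,v\rangle)$, and*
$$
\log\frac{p_T(\theta_0+v/\sqrt T)}{p_T(\theta_0)}=S_T(v)-\tfrac12\langle\mathcal Iv,v\rangle+o_p(1).
$$

The proof is in Section A.2. The theorem includes the case $\lambda\equiv\rho_0=\rho_1$, in which the event times say nothing about the labels.

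We next consider two settings for the hazard.

- **(F) Fixed basis.** $\mathcal S$ is fixed and contains $g_0$. Put $\mathbb H_0=\mathbb R^6\times\mathcal S$. Every $\psi\in\mathbb H$ is called admissible.
- **(S) Spline sieve.** $g_0$ is a periodic Hölder function of order $r>1/2$. The space $\mathcal S$ consists of periodic splines of a fixed degree at least $\max(1,r-1)$, with $q\asymp T^\kappa$ equally spaced knots, where
$$
\frac1{2r+2\min(r,1)}<\kappa<\frac12 .
$$
Put $\mathbb H_0=\mathbb H$. We call $\psi$ admissible if $\psi_g$ is periodic and Lipschitz.

In both settings, the coordinates of $\eta$ have the form $\langle\psi,\theta\rangle$ with $\psi$ admissible. Let $v_\psi\in\mathbb H_0$ solve $\langle\mathcal Iv_\psi,w\rangle=\langle\psi,w\rangle$ for all $w\in\mathbb H_0$.

The effect of one cut at time $u$ is measured by
$$
B_u[v]=\lim_{L\to\infty}E^\circ D\big(\ell_{u-L,u}+\ell_{u,u+L}-\ell_{u-L,u+L}\big)(\theta_0)[v]. \tag{3}
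$$
By Lemma 3, this limit exists, has period one in $u$, and satisfies $|B_u[v]|\le C\|v\|_1$. Our main result is the following expansion.

**Theorem 2.** *Assume (F) or (S), and let $T\to\infty$ with $\sqrt q/s\to0$. For every admissible $\psi$,*
$$
\sqrt T\langle\psi,\hat\theta-\theta_0\rangle=S_T(v_\psi)+\frac1{\sqrt T}\sum_{m=1}^MB_{ms}[v_\psi]+o_p\Big(1+\frac M{\sqrt T}\Big). \tag{4}
$$
*In particular, if $M=o(T^{1/2})$, then*
$$
\sqrt T\langle\psi,\hat\theta-\theta_0\rangle\ \xrightarrow{d}\ N\big(0,\langle\psi,v_\psi\rangle\big). \tag{5}
$$
*In that case the estimator is regular and attains the convolution bound for the uncut observations. This is the parametric bound under (F) and the semiparametric bound under (S).*

The proof is in Section A.3, which also covers smooth nonlinear parametrizations of the hazard. The condition $\sqrt q/s\to0$ is automatic when $M=o(T^{1/2})$. Under (S), one may take $\kappa=1/(2r+1)$. For $M=o(T^{1/2})$, the proof then also gives the usual rate $T^{-r/(2r+1)}$ for $\|\hat g-g_0\|_{L^2}$, up to a power of $\log T$.

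When $s$ is an integer, the middle term in (4) is $(M/\sqrt T)B_0[v_\psi]$. The next theorem shows that this term is really present.

**Theorem 3.** *(a) If $g_0$ is continuous, then $B_0$ is a nonzero functional on $\mathbb H$.*

*(b) Fix $\alpha,\rho_1,\rho_0$ and a bounded $g$ with $\min(\rho_0,\rho_1)\ge\int_0^1\lambda$. For Lebesgue-almost every true value of $(\gamma,\mu_1,\mu_0)$, $B_0$ is nonzero on $\mathbb R^6\times\{0\}$.*

*Consequently, for integer $s$ with $\sqrt q/s\to0$, (5) holds for all admissible $\psi$ if and only if $M=o(T^{1/2})$. This equivalence is valid at every parameter under (S), and at the parameters in (b) under (F).*

The proof is in Section A.4. The inequality in (b) says that offspring arrive at least as fast as parents do on average. All simulation settings of Zhang et al. satisfy it.

Overlapping the sub-windows removes this barrier.

**Theorem 4.** *Assume (F) or (S). There is a constant $C_0$, depending only on $\Theta$, such that if $2\le M\le T/(C_0\log T)$, then*
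$$
\sqrt T\langle\psi,\tilde\theta-\theta_0\rangle=S_T(v_\psi)+o_p(1)
$$
*for every admissible $\psi$. Hence $\tilde\theta$ satisfies (5) and is regular and efficient.*

The proof is in Section A.5. At the largest permitted $M$, evaluating $\ell^o$ has expected cost $O(T\log T)$.

## 5. Discussion

Long sub-windows cost no information to first order, but each cut adds a bounded bias to the score. These biases become comparable to the sampling error when $M$ is of order $\sqrt T$. Overlapping makes them cancel.

Several questions remain. Theorem 3 concerns all admissible functionals together, and a particular functional may have zero leading bias. For a fixed basis, we have not decided whether the exceptional null set is empty or whether the rate inequality is needed. Sub-windows of bounded length are outside our results. The identification proof uses the Poisson and exponential specifications of Zhang et al., so other distributions would need a separate argument.

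# Supplementary Material

## A. Proofs of main results

Positive constants $c,C$ may change from line to line and do not depend on $T$, $M$ or $q$. In Lemmas 1–4 they depend only on $\Theta$. Directions are bounded unless stated otherwise, and $\Delta=\theta-\theta_0$.

### A.1. Preliminary lemmas

**Lemma 1.** *For each $\theta\in\Theta$, there is a unique version $P^\circ_\theta$ of the process on $\mathbb R$ that is invariant under integer shifts. Its $\beta$-mixing coefficient at lag $L$ is at most $Ce^{-cL}$, and $P_\theta^\circ(Z_0=\partial)\ge c$. If the process starts from $\partial$ at time $a$, the law of $Z_t$ is within $Ce^{-c(t-a)}$, in total variation, of its law under $P_\theta^\circ$.*

*Proof.* Let $\mathcal V(z)$ be the expectation of $2^n$, where $n$ is the number of events left in the current episode in state $z$. Thus $\mathcal V(\partial)=1$. At an active state, the generator applied to $\mathcal V$ equals $-\rho_x\mathcal V/2$. At $\partial$ it is at most $C$, since the episode size has all exponential moments. Hence $E_z\mathcal V(Z_t)\le e^{-ct}\mathcal V(z)+C$.

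On a sublevel set of $\mathcal V$, the sum $j+k$ is bounded. The probability of being at $\partial$ one day later is therefore bounded below on that set. Harris's theorem (Hairer and Mattingly, 2011) now applies to the chain at integer times. It gives a unique invariant law, under which $\mathcal V$ has mean at most $C$, and a total variation distance of at most $Ce^{-ct}\mathcal V(z)$ from that law. The assertions follow from the Markov property. ∎

On $(0,\infty)$ we have $P=P^\circ(\cdot\mid Z_0=\partial)\le CP^\circ$. Statements in probability may therefore be proved under $P^\circ$.

Let $Q=Q^W_\theta$ be the law of the labels obtained by normalizing the terms of (2). We also write $Q(\cdot)$ for expectation. For $t<u$, let $G(t,u)$ count the days $(j,j+1)\subset(t,u)$, $j\in\mathbb Z$, that contain at least two events. With $\varepsilon\in(0,1)$ as in the next lemma, put
$$
\Xi(t,u)=(1-\varepsilon^2)^{G(t,u)}.
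$$

**Lemma 2.** *(a) For $2\le l\le n$ and $x=x_l$,*
$$
\frac{Q(y_l=0\mid y_k,\,k\ne l)}{Q(y_l=1\mid y_k,\,k\ne l)}\le\frac{\max(\omega_x,\sigma_x)}{\pi_x(t_l)}\exp\int_{t_{l-1}}^{t_l}(\lambda-\rho_x). \tag{A.1}
$$
*Thus $Q(y_l=1\mid y_k,\,k\ne l)\ge\varepsilon$ when $t_l-t_{l-1}\le1$. Also, $Q(y_l=0)\ge c$ if $3\le l\le n$ and the gaps before events $l-1$, $l$ and, if it exists, $l+1$ are at most one.*

*(b) Let two windows contain $(t,u)$ and share their right endpoint. Condition their label laws on any values of the labels up to $l(t)$. The two joint laws of the last episode and the labels from $l(u)$ on differ by at most $\Xi(t,u)$ in total variation. The same bound holds for the labels up to $l(t)$ if the windows share their left endpoint and the conditioning is on labels from $l(u)$ on.*

*(c) Let the data come from any parameter in $\Theta$ and any initial state. Let $F\ge0$ and $u\le u'$ be deterministic functions of $\mathbf t=(t_1,\dots,t_p)$. Then*
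$$
E\int_{t_i\text{ distinct}}F\,\Xi(u,u')^{1/2}\,d\mathsf m^{\otimes p}\le C_p\int F\,e^{-c(u'-u)}\,d\mathbf t. \tag{A.2}
$$

*Proof.* (a) Turning an offspring into a parent cannot decrease $h(x,y)$, because $i!\,j!\le(i+j)!$. The remaining factors give (A.1). If $y_{l-1}=y_{l+1}=1$, then $h$ does not depend on $y_l$, so the odds are also bounded below. That event has probability at least $\varepsilon^2$ under the stated gap conditions.

(b) Select the second event of each day counted by $G(t,u)$. These events lie strictly between $l(t)$ and $l(u)$, and each follows a gap of length at most one. Draw the two label vectors independently. By (a), the probability that no selected event is a parent in both is at most $\Xi(t,u)$.

Formula (2) factorizes at a parent. So, given the first selected common parent and all earlier labels, the later labels have the same law in both draws. This proves the first bound. Scanning from the right proves the second.

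(c) All event rates lie between two positive constants. By thinning, the event process lies between homogeneous Poisson processes $N^-\subset N^+$. Use $N^+$ in $\mathsf m$ and $N^-$ in $G$, which can only increase the integral. Now apply the multivariate Mecke formula, noting that added points can only decrease $\Xi$. The days of $N^-$ are independent, so $E\,\Xi(u,u')^{1/2}\le Ce^{-c(u'-u)}$. ∎

Below, terms with coinciding integration points are bounded by (A.2) with a smaller $p$. Define
$$
U_t^W[v]=Q^W(D\varphi_t[v]),
$$
$$
V_t^W[v,w]=Q^W(D^2\varphi_t[v,w])+\int_W\mathrm{Cov}_{Q^W}(D\varphi_t[v],D\varphi_u[w])\,\mathsf m(du).
$$
Then $D\ell_W=\int_WU^W_t\,\mathsf m(dt)$ and $D^2\ell_W=\int_WV^W_t\,\mathsf m(dt)$.

By Lemma 2(b), moving $a$ to the left changes $U_t^{a,b}[v]$ by at most $C\bar v(t)\Xi(a,t)$. Moving $b$ to the right changes it by at most $C\bar v(t)\Xi(t,b)$. Hence the limits as $a\to-\infty$ or $b\to\infty$ exist. Put $U_t=U_t^{-\infty,\infty}$ and
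$$
R_a^+=\int_a^\infty(U_t^{a,\infty}-U_t)\,\mathsf m(dt),\qquad R_b^-=\int_{-\infty}^b(U_t^{-\infty,b}-U_t)\,\mathsf m(dt),\qquad R_u=R_u^++R_u^-.
$$

**Lemma 3.** *The following bounds are uniform in the parameter generating the data and in the parameter at which derivatives are taken.*

*(a) If $|W|\ge1$, then*
$$
E|D^2\ell_W[v,w]|\le C|W|\,\|v\|\|w\|,\qquad E|D^3\ell_W[v,w,w']|\le C|W|\,\|v\|\|w\|\|w'\|_\infty .
$$

*(b) Let $Y_L=\int_0^1V_t^{-L,L}[v,w]\,\mathsf m(dt)$, with $L\ge2$. Then $E|Y_L|\le C\|v\|\|w\|$. Enlarging the window changes $Y_L$ by at most $Ce^{-cL}\|v\|\|w\|$ in $L^1$.*

*(c) We have $E|R_u^\pm[v]|\le C\|v\|_1$ and*
$$
E\Big|D\ell_{a,b}[v]-\int_a^bU_t[v]\,\mathsf m(dt)-R_a^+[v]-R_b^-[v]\Big|\le Ce^{-c(b-a)}\|v\|_1. \tag{A.3}
$$

*Proof.* For $k\le3$, we have $|D^k\varphi_t[v_1,\dots,v_k]|\le C\prod_i\bar v_i(t)$. The derivative $D^k\ell_W$ is a finite sum of integrals of joint $Q$-cumulants of such derivatives at $p\le k$ times.

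By Lemma 2(b), a covariance at times $t_1\le t_2$ gains a factor $C\Xi(t_1,t_2)$. A third cumulant at $t_1\le t_2\le t_3$ is a covariance across either of its two gaps. It therefore gains a factor
$$
C\min\{\Xi(t_1,t_2),\Xi(t_2,t_3)\}\le C\Xi(t_1,t_3)^{1/2}.
$$
Now (A.2) and the Cauchy–Schwarz inequality give (a) and the first part of (b).

For the second part of (b), split the inner integral at $|u|=L/2$. For $|u|>L/2$, use the covariance bound in both windows. For $|u|\le L/2$, enlarging the window changes the law of $(y_{l(t)},y_{l(u)})$ by at most $\Xi(-L,-L/2)+\Xi(L/2,L)$. Apply (A.2) to both parts.

The first bound in (c) follows directly from (A.2). For (A.3), replace $U_t^{a,b}$ by $U_t^{a,\infty}$ on the left half of the window, and by $U_t^{-\infty,b}$ on the right half. Then extend the two integrals of the differences from $U_t$ to half-lines. Every error contains $\Xi$ over an interval of length at least $(b-a)/2$, so (A.2) applies. ∎

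Part (b) shows that $\mathcal I$ exists and is bounded and self-adjoint. Writing $\mathcal I_\theta$ for this operator when the true value is $\theta$, it also gives
$$
|\langle\mathcal I_\theta v,w\rangle+E_\theta^\circ Y_L(\theta)|\le Ce^{-cL}\|v\|\|w\|. \tag{A.4}
$$

By (A.3), $R_u[v]$ is within $Ce^{-cL}\|v\|_1$ in $L^1$ of
$$
R_u^{(L)}[v]=D(\ell_{u-L,u}+\ell_{u,u+L}-\ell_{u-L,u+L})[v].
$$
Thus $B_u(\theta)[v]:=E^\circ R_u(\theta)[v]$ agrees with (3) at $\theta_0$.

Finally, put $\Gamma_\theta[v]=E^\circ\int_0^1U_t(\theta)[v]\,\mathsf m(dt)$. This is the limit of $T^{-1}E^\circ D\ell_{0,T}(\theta)[v]$. Taylor's formula and part (a) give
$$
|\Gamma_\theta[v]-\Gamma_{\theta_0}[v]+\langle\mathcal I\Delta,v\rangle|\le C\|v\|_\infty\|\Delta\|^2. \tag{A.5}
$$

**Lemma 4.** *Let $t_n$ be the last event in $(0,T]$, or $0$ if there is none. Uniformly in $\theta\in\Theta$,*
$$
1\le\frac{p_T(\theta)}{f_{(0,T]}(\theta)}=\frac1{P_\theta(Z_T=\partial\mid\mathrm{data})}\le Ce^{C(T-t_n)}.
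$$
*Moreover, $\sup_\theta|D\log(p_T/f_{(0,T]})[v]|=O_p(\|v\|_\infty)$.*

*Proof.* The ratio is one if there are no events. Otherwise, suppose that the last episode has $k$ switches, and that its last segment has mark $x$ and $j$ repeats. Put
$$
o_j(\mu)=\frac{P\{\mathrm{Pois}(\mu)>j\}}{P\{\mathrm{Pois}(\mu)=j\}}=\sum_{i\ge1}\frac{\mu^i\,j!}{(j+i)!}.
$$
Allowing the episode to continue after $T$ gives $p_T/f_{(0,T]}=Q(\Phi)$, where
$$
\Phi=1+o_j(\mu_x)\{1+o_k(\gamma)\}e^{\int_{t_n}^T(\lambda-\rho_x)}+o_k(\gamma)e^{\int_{t_n}^T(\lambda-\rho_{1-x})}.
$$
Both $o_j$ and $o_j'$ are at most $e^\mu$, which proves the first claim.

Since $\Phi$ depends only on the last episode, Lemma 2(b) gives
$$
|DQ(\Phi)[v]|\le Ce^{C(T-t_n)}\|v\|_\infty\Big\{1+\int_0^T\Xi(t,T)\,\mathsf m(dt)\Big\}.
$$
The integral has bounded mean by (A.2), and $T-t_n$ has an exponential tail. ∎

**Lemma 5.** *For a family of disjoint windows in $(0,T]$, let*
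$$
\mathbb G(\theta,v)=\sum_W\{D\ell_W(\theta)[v]-E^\circ D\ell_W(\theta)[v]\}.
$$
*Let $\mathcal C\subset\Theta\times\{\|v\|_\infty\le C\}$ have a $T^{-2}$-net in $\|\cdot\|_\infty$ of cardinality at most $T^{Cq}$. With probability tending to one, any two pairs in $\mathcal C$ satisfy*
$$
|\mathbb G(\theta,v)-\mathbb G(\theta',v')|\le L_T\big\{\sqrt{Tq}\,(\|\theta-\theta'\|+\|v-v'\|)+q\big\},
$$
*where $L_T$ is a fixed power of $\log T$.*

*Proof.* Let $L=\lceil\log^2T\rceil$ and $I_j=(j-L,j+L]$. In the contribution of day $(j,j+1]$, replace $U_t^W$ by $U_t^{W\cap I_j}$. Set the result to zero if $I_j$ has more than $L^2$ events, and call it $\xi_j(\theta,v)$. By Lemma 2 and Poisson tail bounds, the total error, maximized over $\mathcal C$, has mean $O(Te^{-cL})=o(1)$.

We have $|\xi_j|\le CL^2$. Differentiating in $\theta$ and bounding covariances crudely gives
$$
|\xi_j(\theta,v)-\xi_j(\theta',v')|\le CL^2\int_{I_j}\big(\overline{\theta-\theta'}+\overline{v-v'}\big)\,d\mathsf m .
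$$
So this increment has $L^2$ norm at most $CL^3\delta$, where $\delta=\|\theta-\theta'\|+\|v-v'\|$. Also, $\xi_j$ is $CL^4$-Lipschitz in $\|\cdot\|_\infty$.

Split the indices $j$ into residue classes modulo $3L$. By Lemma 1, the joint law of the data on the intervals $I_j$ of one class is within $CTe^{-cL}$ of the product law. Under the product law, apply Bernstein's inequality and a union bound over pairs of net points. With probability at least $1-T^{-1}$, all centered sums of increments are at most
$$
C\{L^3\delta\sqrt{Tq\log T}+L^2q\log T\}.
$$
Sum over the $3L$ classes, and pass from the net to $\mathcal C$ by the Lipschitz bound. ∎

### A.2. Proof of Theorem 1

The proof has four steps. Step 1 recovers $\theta$ from two days of data, whatever the initial law. Step 2 makes this quantitative. Steps 3 and 4 deduce the theorem.

Let $p_{\theta,\nu}$ be the density of the data on $(0,2]$ when $Z_0\sim\nu$. A *run* is a maximal string of equal marks. Let $\mathcal W$ be the set of mark sequences with six runs, numbered $0,\dots,5$, of which the first and last have length one.

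Initial states $(x,j,k)$ with $j\ge1$ give $\mathcal W$ density zero. For each $x$, all states $(x,0,k)$ with $k\ge6$ give the same density on $\mathcal W$. So on $\mathcal W$ the density depends linearly on finitely many coordinates of $\nu$, and we identify $\nu$ with them. For each mark sequence in $\mathcal W$,
$$
p_{\theta,\nu}(\mathbf t)=\sum_AF_A(\mathbf t;\theta,\nu)\prod_{l\in A}\lambda(t_l), \tag{A.6}
$$
where $A$ is the set of parents. Here $F_A\ge0$ is a smooth function of $\mathbf t$, $\eta$, $\nu$ and the values of $\Lambda(t)=\int_0^t\lambda$ at the event times and at $2$. This formula also defines $Dp_{\theta,\nu}[v]$ for unbounded $v\in\mathbb H$.

**Step 1.** Let $\nu(\partial),\nu'(\partial)>0$. We prove two claims.

- (i) If $p_{\theta,\nu'}=p_{\theta_0,\nu}$ almost everywhere on $\mathcal W$, then $\theta=\theta_0$.
- (ii) If $Dp_{\theta_0,\nu'}[v]+p_{\theta_0,\dot\nu}=0$ almost everywhere on $\mathcal W$, for some $v\in\mathbb H$ and some signed $\dot\nu$, then $v=0$.

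Call a quantity *determined* if it takes the same value on both sides in case (i), or has derivative zero in case (ii). A dot denotes that derivative.

Choose $0<u_0<\dots<u_5<2$ to be Lebesgue points of the hazards involved, and of $\dot\lambda$ in case (ii). Let run $j$ have mark $x_j$ and length $n_j$. Average (A.6) over configurations with run $j$ in $[u_j,u_j+\epsilon]$, and let $\epsilon\downarrow0$. This shows that $\mathcal P(n_1,\dots,n_4)$, the value of (A.6) with all events of run $j$ at $u_j$, is determined.

Write $\pi_j=\pi_{x_j}(u_j)$ and $\zeta_j=z_j\exp(\omega_{x_j}z_j)$. Give each event of run $j$ an extra factor $z_j$. Summing over the length of one segment then gives $\zeta_j$. Each further segment in the same run starts with a parent and contributes $\pi_j\zeta_j$. The remaining factors depend only on the labels of the first events of the runs, and on the set $J$ of runs that have more than one segment. Therefore, for small $z_j$,
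$$
\sum_{n_1,\dots,n_4\ge1}\mathcal P(n_1,\dots,n_4)\prod_jz_j^{n_j}
=\sum_{J\subset\{1,2,3,4\}}H_J\prod_{j\notin J}\zeta_j\prod_{j\in J}\frac{\pi_j\zeta_j^2}{1-\pi_j\zeta_j}. \tag{A.7}
$$
Each $H_J$ is positive, because the initial law charges $\partial$.

*The poles determine $\pi_x$ and $\omega_x$.* Fix three variables at small positive values. In the fourth, (A.7) has the form $h_1\zeta+h_2\pi\zeta^2/(1-\pi\zeta)$ with $h_2>0$. Its poles in $\mathbb C$ are exactly the roots of $\pi ze^{\omega z}=1$. There are infinitely many roots, one for each branch of the Lambert function. They are unbounded and satisfy
$$
\log\pi+\omega\,\mathrm{Re}\,z=-\log|z|.
$$
So two of them have different real parts, and in case (i) these determine $\pi$ and $\omega$.

In case (ii), differentiate, multiply by $(1-\pi\zeta)^2$ and evaluate at a root. This gives $\dot\pi+\pi\dot\omega z=0$ at every root, so $\dot\pi=\dot\omega=0$.

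The sixteen products in (A.7) are linearly independent. Hence every $H_J$ is determined as well.

*The coefficients determine $\sigma_x$ and $\lambda-\rho_x$.* For $j=2,3,4$, the first event of run $j$ is either a switch or a parent. Including the preceding gap, its respective weights are
$$
\sigma_{x_j}e^{-\rho_{x_j}(u_j-u_{j-1})}\qquad\text{and}\qquad\pi_j\exp\Big(-\int_{u_{j-1}}^{u_j}\lambda\Big).
$$
Let $\chi_j\in(0,1)$ be the first weight divided by their sum.

When $J\supset\{1,4\}$, these three choices factor off from the rest of the configuration. They interact only through the factor $1/k!$ for $k$ switches in one episode. Thus
$$
\frac{H_{134}}{H_{1234}}=1-\frac{\chi_2\chi_3}2,\qquad
\frac{H_{124}}{H_{1234}}=1-\frac{\chi_3\chi_4}2,
$$
$$
\frac{H_{14}}{H_{1234}}=1-\frac{\chi_2\chi_3}2-\frac{\chi_3\chi_4}2+\frac{\chi_2\chi_3\chi_4}6.
$$
These identities determine $\chi_2\chi_3$ and $\chi_2\chi_3\chi_4$, and hence $\chi_4$. With $x=x_4$,
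$$
\log\frac{\chi_4}{1-\chi_4}+\log\pi_x(u_4)=\log\sigma_x+\int_{u_3}^{u_4}(\lambda-\rho_x).
$$
Varying $u_3$, $u_4$ and $x$ determines $\sigma_x$, and determines $\lambda-\rho_x$ almost everywhere.

*These quantities determine $\theta$.* By (1),
$$
\rho_x=\frac{\omega_x}{\mu_x},\qquad \mu_xe^{\mu_x}=\frac{\gamma\,\omega_x}{\sigma_x},\qquad \lambda(t)=\sum_x\pi_x(t)e^{\gamma+\mu_x}.
$$
Hold $\pi_x,\omega_x,\sigma_x$ fixed. As functions of $\gamma$, both $\mu_x$ and $\lambda(t)$ have positive derivative, and $\rho_x$ has negative derivative. So $\lambda(t)-\rho_x$ has positive derivative and determines $\gamma$, in both cases. The remaining coordinates follow from the last display and (1). This proves (i) and (ii).

**Step 2.** We show that for every $\epsilon>0$ there is $c>0$ such that
$$
\int\big(\sqrt{p_{\theta,\nu'}}-\sqrt{p_{\theta_0,\nu}}\big)^2\ge c\|\theta-\theta_0\|^2
\quad\text{if }\theta\in\Theta\text{ and }\nu(\partial),\nu'(\partial)\ge\epsilon. \tag{A.8}
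$$

Suppose this fails along $(\theta_i,\nu_i,\nu_i')$. Put $\delta_i=|\eta_i-\eta_0|+\|\lambda_i-\lambda_0\|_{L^2}$, which is comparable to $\|\theta_i-\theta_0\|$. For each mark sequence, the densities are uniformly bounded on the simplex of event times. Hence
$$
X_i=(p_{\theta_i,\nu_i'}-p_{\theta_0,\nu_i})/\delta_i\to0\quad\text{in }L^2\text{ of each simplex}.
$$

Put $k_i=(\lambda_i-\lambda_0)/\delta_i$. Pass to a subsequence along which:

- $\eta_i\to\eta$, $\nu_i\to\nu$, $\nu_i'\to\nu'$ and $(\eta_i-\eta_0)/\delta_i\to\dot\eta$;
- $\lambda_i\rightharpoonup\lambda$ and $k_i\rightharpoonup\dot\lambda$ weakly in $L^2$.

The primitives of $\lambda_i$ and $k_i$ then converge uniformly. Products of weakly convergent sequences in separate variables converge weakly. So (A.6) gives $p_{\theta,\nu'}=p_{\theta_0,\nu}$ on $\mathcal W$, where $\theta=(\eta,\log\lambda)\in\Theta$. By (i), $\theta=\theta_0$.

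Telescoping the products in (A.6) now yields
$$
X_i=\sum_AF_A(\mathbf t;\theta_0,\nu')\sum_{l\in A}k_i(t_l)\prod_{j\in A,\,j<l}\lambda_i(t_j)\prod_{j\in A,\,j>l}\lambda_0(t_j)+X_i'+X_i''. \tag{A.9}
$$
Here $X_i'$ collects the changes in the $F_A$ and converges strongly in $L^2$, while $X_i''=p_{\theta_0,\nu_i'-\nu_i}/\delta_i$.

The functions $X_i''$ lie in a fixed finite-dimensional space. They are bounded on each simplex, because all other terms of (A.9) are. Along a subsequence, they therefore converge strongly to some $p_{\theta_0,\dot\nu}$. The weak limit of (A.9) is the equation in (ii), with $v=(\dot\eta,\dot\lambda/\lambda_0)$. Thus $\dot\eta=0$ and $\dot\lambda=0$. It follows that $\|k_i\|_{L^2}\to1$ while $k_i\rightharpoonup0$.

Take a sequence of six alternating marks, and integrate (A.9) against $k_i(t_3)$. The contributions of $X_i$, $X_i'$ and $X_i''$ tend to zero. So do the terms with $l\ne3$, since their factor in the variable $t_l$ is weakly null.

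The terms with $l=3$ are nonnegative. For $A=\{1,\dots,6\}$, the function $F_A$ is bounded below. The corresponding term is therefore at least $c\int_{1/2}^{3/2}k_i^2$, which tends to $c$. This contradiction proves (A.8).

**Step 3.** By (A.3) and the ergodic theorem, $T^{-1}D\ell_{0,T}(\theta)[v]\to\Gamma_\theta[v]$ in $L^1(P^\circ)$, and hence in $L^1(P)$. Together with Lemma 4, this shows that $K$ exists and
$$
K(\theta)=-\int_0^1\Gamma_{\theta_0+t\Delta}[\Delta]\,dt. \tag{A.10}
$$

Apply the chain rule for Kullback–Leibler divergence to the blocks $(2k,2k+2]$. Given the past, the two conditional densities are $p_{\theta_0,\nu}$ and $p_{\theta,\nu'}$, where $\nu,\nu'$ are the conditional laws of $Z_{2k}$. With probability at least $c$, an event occurs in $(2k-1,2k]$. Lemma 4 then bounds both $\nu(\partial)$ and $\nu'(\partial)$ below. The divergence dominates the left side of (A.8), so $K(\theta)\ge c\|\Delta\|^2$.

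By (A.5) and (A.10),
$$
K(\theta)=-\Gamma_{\theta_0}[\Delta]+\tfrac12\langle\mathcal I\Delta,\Delta\rangle+O(\|\Delta\|_\infty\|\Delta\|^2).
$$
Take $\Delta=tv$ and let $t\to0$ from both sides. This gives $\Gamma_{\theta_0}=0$ and $\langle\mathcal Iv,v\rangle\ge c\|v\|^2$. The same display then gives the upper bound on $K$. Parts (a) and (b) follow.

**Step 4.** Under $P^\circ$, the variables $\int_j^{j+1}U_t(\theta_0)[v]\,\mathsf m(dt)$ are stationary and centered, and have all moments. By Lemma 2, they are approximated in $L^2$, with error $Ce^{-cL}$, by functions of the data within distance $L$. The data are exponentially mixing.

Under these conditions, the central limit theorem for functionals of mixing sequences applies (Ibragimov and Linnik, 1971, Theorem 18.6.2). With (A.3), it gives $S_T(v)\to N(0,\varsigma^2)$ for some $\varsigma^2\ge0$. For ergodic sums, such a limit is preserved under an absolutely continuous change of measure (Eagleson, 1976). It therefore also holds under $P$.

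Lemma 5, (A.3) and (A.5) give, uniformly in $t\in[0,1]$,
$$
T^{-1/2}D\ell_{0,T}(\theta_0+tv/\sqrt T)[v]=S_T(v)-t\langle\mathcal Iv,v\rangle+o_p(1).
$$
Integrating over $t$ and using Lemma 4 proves the expansion in (c).

It remains to identify $\varsigma^2$. The complete process has rates bounded above and below, and draws at most one Bernoulli and three Poisson variables per event. Changing the parameter by $v/\sqrt T$ costs $O(1/T)$ in divergence per unit time and per draw. The divergence of the perturbed law from $P$ is thus bounded, so the perturbed laws are contiguous to $P$. Le Cam's first lemma says that the limiting likelihood ratio has mean one. This forces $\varsigma^2=\langle\mathcal Iv,v\rangle$. ∎

### A.3. Proof of Theorem 2

Step 1 approximates $v_\psi$ within the fitted space. Step 2 gives a rate for $\hat\theta$, and Step 3 expands the score equation.

**Step 1.** We construct $\theta_T\in\Theta_T$ and $v_T\in\mathbb R^6\times\mathcal S$ with
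$$
\|\theta_T-\theta_0\|_\infty\le e_T,\qquad \|v_T-v_\psi\|\le e_T',\qquad \|v_T\|_\infty+\|v_\psi\|_\infty\le C.
$$
Under (F), take $\theta_T=\theta_0$, $v_T=v_\psi$ and $e_T=e_T'=0$.

Under (S), we use three standard facts about splines (Schumaker, 2007):

- $g_0$ can be approximated uniformly with error $e_T=Cq^{-r}$;
- any $f\in L^2$ can be approximated in $L^2$ with error $C\sup_{|\tau|\le1/q}\|f(\cdot+\tau)-f\|_{L^2}$;
- every $f\in\mathcal S$ satisfies $\|f\|_\infty\le C\sqrt q\,\|f\|_{L^2}$.

Let a superscript $\tau$ denote translation of the function coordinate by $\tau$. Translating the time axis shows that $\mathcal I_{\theta_0^\tau}v_\psi^\tau=\psi^\tau$. Hence
$$
\mathcal I(v_\psi^\tau-v_\psi)=\psi^\tau-\psi+(\mathcal I-\mathcal I_{\theta_0^\tau})v_\psi^\tau. \tag{A.11}
$$

To bound the last term, let $E_\theta'$ refer to the process started from $\partial$ at time $-2L$. By Lemmas 1 and 3(b), (A.4) remains true with $E'_\theta$ in place of $E_\theta^\circ$. The derivative of $E_\theta'Y_L(\theta)$ in a direction $w'=(0,k)$ is $E_\theta'\{DY_L[w']+Y_L\Sigma\}$, where
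$$
\Sigma=\sum_{\text{parents in }(-2L,L]}k(t_l)-\int_{-2L}^Lk\lambda\,1\{Z_t=\partial\}\,dt.
$$
We have $|\Sigma|\le C\|k\|_\infty\mathsf m(-2L,L]$. The calculation in Lemma 3, with one more integration point, therefore bounds this derivative by $CL\|k\|_\infty\|v\|\|w\|$. Consequently,
$$
\|\mathcal I-\mathcal I_{\theta_0^\tau}\|_{\mathrm{op}}\le C\big(L|\tau|^{\min(r,1)}+e^{-cL}\big).
$$

Choose $r'\in(1/2,\min(r,1))$ with $\kappa(r+r')>1/2$, as (S) permits. Take $L$ to be a large multiple of $\log(1/|\tau|)$. Then (A.11) and Theorem 1(b) give $\|v_\psi^\tau-v_\psi\|\le C|\tau|^{r'}$.

So there are spline approximants $v^{(q)}$ with error $e_T'=Cq^{-r'}$. The spline spaces are nested when $q$ doubles, which gives $\|v^{(2q)}-v^{(q)}\|_\infty\le Cq^{1/2-r'}$. Summing over doublings shows that $v_\psi$ is bounded and that $\|v^{(q)}-v_\psi\|_\infty\le Cq^{1/2-r'}$. We take $v_T=v^{(q)}$.

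In both settings, we now have
$$
L_T^2q=o(\sqrt T),\qquad L_T\sqrt q\,(e_T+e_T')\to0,\qquad \sqrt T\,e_T(e_T+e_T')\to0. \tag{A.12}
$$

**Step 2.** Summing (A.3) over the sub-windows gives
$$
E^\circ D\ell^c(\theta)[v]=T\Gamma_\theta[v]+\sum_{m=1}^MB_{ms}(\theta)[v]+O\big((1+Me^{-cs})\|v\|\big). \tag{A.13}
$$
Apply Lemma 5 with $\theta$ and $v$ in bounded subsets of the span of $\mathbb R^6\times\mathcal S$, $\theta_0$ and $v_\psi$. This span has dimension at most $q+8$. Take $\theta'=\theta$ and $v'=0$ in the lemma, and integrate along the segment from $\theta_0$. With probability tending to one, uniformly on $\Theta_T$,
$$
\ell^c(\theta)-\ell^c(\theta_0)=-TK(\theta)+O\big\{(M+L_T\sqrt{Tq})\|\Delta\|+L_Tq\big\}.
$$
Since $\ell^c(\hat\theta)\ge\ell^c(\theta_T)$, Theorem 1(a) implies
$$
\|\hat\theta-\theta_0\|\le C\delta_T,\qquad \delta_T=L_T\sqrt{q/T}+e_T+M/T.
$$
It follows that $\|\hat\theta-\theta_0\|_\infty\le C\sqrt q\,\delta_T\to0$. With probability tending to one, $\hat\theta$ is therefore interior to $\Theta_T$, and $D\ell^c(\hat\theta)[v_T]=0$.

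**Step 3.** Approximating $R_u$ by $R_u^{(L)}$ and using Lemma 3(a), we have for every $L\ge1$
$$
\sup_u|B_u(\theta)[v_T]-B_u[v_\psi]|\le C\big(e_T'+L\|\Delta\|+e^{-cL}\big).
$$
At $\theta=\hat\theta$, the left side is thus $o_p(1)$. Also $Me^{-cs}=o(M)$, since $s\to\infty$. Lemma 5, (A.5) and (A.13) now give
$$
0=D\ell^c(\theta_0)[v_\psi]-T\langle\mathcal I(\hat\theta-\theta_0),v_\psi\rangle+\mathrm{Rem},
$$
where
$$
\mathrm{Rem}=O_p\big\{L_T\sqrt{Tq}\,(\delta_T+e_T')+L_Tq+T\delta_T(\delta_T+e_T')\big\}+o_p(M).
$$
By (A.12) and $M/T\to0$, we have $\mathrm{Rem}=o_p(\sqrt T+M)$. The inner product equals $\langle\psi,\hat\theta-\theta_0\rangle$.

By (A.3) again,
$$
D\ell^c(\theta_0)[v_\psi]=\sqrt T\,S_T(v_\psi)+\sum_{m=1}^MR_{ms}[v_\psi]+O_p(1+Me^{-cs}).
$$
For fixed $L$, the variables $R_{ms}^{(L)}[v_\psi]$ have bounded fourth moments and depend on the data within distance $L$ of $ms$. By exponential mixing, their sum has variance $O(M)$. Hence
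$$
E^\circ\Big|\sum_m(R_{ms}-B_{ms})[v_\psi]\Big|\le C_L\sqrt M+CMe^{-cL}.
$$
Letting $T\to\infty$ and then $L\to\infty$ shows that this is $o(\sqrt T+M)$. This proves (4), and Theorem 1(c) gives (5).

By Theorem 1(c), the model is locally asymptotically normal with inner product $\langle\mathcal I\cdot,\cdot\rangle$. The directions allowed by the model are dense in $\mathbb H_0$, and $v_\psi$ represents the functional in this inner product. The convolution bound is therefore $\langle\mathcal Iv_\psi,v_\psi\rangle=\langle\psi,v_\psi\rangle$ (van der Vaart and Wellner, 1996, Theorem 3.11.2). Regularity follows from (4) and Le Cam's third lemma. ∎

**Remark.** Setting (F) extends to a nonlinear family $g_\beta$, with $\beta$ in a compact set and $\beta_0$ interior. Suppose $\beta\mapsto g_\beta$ is one-to-one and twice continuously differentiable in the uniform norm, with injective derivative at $\beta_0$. Let $\mathbb H_0$ be the tangent space at $\theta_0$. Lemma 5 uses only covering numbers, so the rate in Step 2 is unchanged. In Step 3, let $v_T$ be the tangent vector at $\hat\theta$ with the same coordinates as $v_\psi$. Then $e_T'=O(\delta_T)$, and $\hat\theta-\theta_0$ lies within $O(\delta_T^2)$ of $\mathbb H_0$. Both errors are absorbed in $\mathrm{Rem}$.

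### A.4. Proof of Theorem 3

Since $\Gamma_{\theta_0}=0$, (A.3) gives, for integer $L$,
$$
E^\circ D\ell_{0,L}(\theta_0)[v]=B_0[v]+O(e^{-cL}\|v\|_1). \tag{A.14}
$$
Step 1 proves (a). For (b), Step 2 shows that the bias is positive at one end of a curve, and Step 3 shows that it is analytic along that curve.

**Step 1.** Let $L\ge2$ and $Q=Q_{\theta_0}^{(0,L]}$. For $i=0,1$, let $A_i(t)$ be the density of the measure $E^\circ\sum_lQ(y_l=i)\delta_{t_l}$. Put $A_2(t)=E^\circ Q(y_{l(t)}=1)$. By (2),
$$
E^\circ D\ell_{0,L}(\theta_0)[(0,k)]=\int_0^Lk\,(A_1-\lambda_0A_2).
$$

On configurations with $n$ events, the data density is at most $C^n$. Both this density and the label probabilities are continuous on each closed simplex. By dominated convergence, the $A_i$ extend continuously to $[0,L]$.

The conventions $y_1=y_{n+1}=1$ give $A_0(0)=0$ and $A_2(0)=A_2(L)=1$. The sum $A_0+A_1$ is the event intensity, which is periodic.

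Let $k_\epsilon$ be the periodic extension of $\epsilon^{-1}(1_{(0,\epsilon)}-1_{(-\epsilon,0)})$. Its $L^1$ norm is $2$. Interior integers contribute nothing in the limit, so
$$
\lim_{\epsilon\downarrow0}E^\circ D\ell_{0,L}(\theta_0)[(0,k_\epsilon)]=A_1(0)-A_1(L)=A_0(L).
$$

With probability at least $c\epsilon$, there are at least two events in $(L-1,L-\frac12)$ and at least one in $(L-\epsilon,L)$. Lemma 2(a) then gives $Q(y_n=0)\ge c$. Thus $A_0(L)\ge c$, uniformly in $L$. Fixing a large $L$ in (A.14) shows that $B_0[(0,k_\epsilon)]>0$ for small $\epsilon$.

**Step 2.** Fix $\alpha,\rho_1,\rho_0,g$ as in (b). The map
$$
(\gamma,\mu_1,\mu_0)\mapsto(\gamma+\log\gamma,\ \gamma+\mu_1+\log\mu_1,\ \gamma+\mu_0+\log\mu_0)
$$
is an analytic diffeomorphism from $(0,\infty)^3$ onto $\mathbb R^3$. Starting from any point, let $\theta(\tau)$ be obtained by subtracting $\tau$ from all three new coordinates. Let $b(\tau)=B_0[\theta'(\tau)]$, computed with true value $\theta(\tau)$. This quantity does not depend on $\Theta$, which we may enlarge to contain any compact piece of the curve.

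By (1), both $\pi_x/\omega_x$ and $\pi_x/\sigma_x$ are proportional to $e^\tau$ along the curve. So $\tau$ tilts the label law by $e^{\tau|y|}$, where $|y|$ is the number of parents.

The assumption on the rates gives $\int_t^u(\lambda-\rho_x)\le\int_0^1\lambda$ for all $t<u$. Thus the right side of (A.1) is at most $Ce^{-\tau}$ for gaps of any length, with $C$ independent of $\tau$.

Let $Q=Q^{(-L,L]}_{\theta(\tau)}$ and $l=l(0)$. Formula (2) gives $f_{(-L,0]}f_{(0,L]}/f_{(-L,L]}=Q(y_l=1)$. Differentiating its logarithm and using (3), we obtain
$$
b(\tau)=\lim_{L\to\infty}E^\circ\Big[Q(y_l=0)\big\{Q(|y|\mid y_l=1)-Q(|y|\mid y_l=0)\big\}\Big].
$$

For large $\tau$, each label is zero with conditional probability at most $1/8$, given all other labels. Draw the two conditional label vectors independently. At each index other than $l$, they fail to have a common parent with conditional probability at most $1/4$. As in Lemma 2(b),
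$$
|Q(y_k=1\mid y_l=1)-Q(y_k=1\mid y_l=0)|\le4^{-|k-l|}.
$$
The expression in braces is therefore at least $1-2\sum_{j\ge1}4^{-j}=1/3$.

With probability at least $c$, each of $(-\frac12,0)$ and $(0,\frac12)$ contains at least two events. Lemma 2(a) then gives $E^\circ Q(y_l=0)\ge c(\tau)>0$, uniformly in $L$. Hence $b(\tau)>0$ for large $\tau$.

**Step 3.** We show that $b$ is real analytic near any given $\tau_0$. At $\theta(\tau_0)$, every label equals one with conditional probability at least some $\varepsilon\in(0,1)$, whatever the gaps.

We claim that, for any window and any data, $\phi(z)=Q(z^{|y|})$ has no zero in $|z-1|\le\varepsilon^2/4$. By the factorization in (2), the index of the latest parent is a Markov chain under $Q$. Let $h_l(i)$ be the conditional mean of $z^{y_{l+1}+\dots+y_n}$, given that this index is $i$ at step $l$. Then $h_n\equiv1$ and
$$
h_{l-1}(i)=a_{li}\,z\,h_l(l)+(1-a_{li})\,h_l(i),\qquad \varepsilon\le a_{li}\le1.
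$$

Suppose that $h_l(l)\ne0$ and that the values of $h_l$ have diameter at most $\frac\varepsilon2|h_l(l)|$. Put $d=\varepsilon/2+\varepsilon^2/4$. The convex hull $\mathcal K$ of these values and $zh_l(l)$ has diameter at most $d|h_l(l)|$. The values of $h_{l-1}$ lie in $\varepsilon zh_l(l)+(1-\varepsilon)\mathcal K\subset\mathcal K$. Their diameter is thus at most $(1-\varepsilon)d|h_l(l)|$, and their moduli are at least $(1-d)|h_l(l)|$.

Since $(1-\varepsilon)d\le\frac\varepsilon2(1-d)$, the supposition passes from $l$ to $l-1$. Therefore $\phi(z)=zh_1(1)\ne0$, as claimed. As $\phi$ is a polynomial of degree at most $n$, it follows that $|\phi'/\phi|\le Cn$ on $|z-1|\le\varepsilon^2/8$.

For the process started from $\partial$ at time $0$, put
$$
b_L(\tau)=E_{\theta(\tau)}\Big[\frac d{d\tau}\ell_{L,2L}(\theta(\tau))\Big].
$$
By (A.14) and Lemma 1, $|b_L-b|\le Ce^{-cL}$ on a real interval around $\tau_0$.

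The ratio $f_W(\theta(\tau))/f_W(\theta(\tau_0))$ equals $\phi(e^{\tau-\tau_0})$ times one factor per event. Each factor is the ratio of the values of $\omega_x$, or of $\sigma_x$, at $\tau$ and $\tau_0$. So the derivative in $b_L$ extends holomorphically to a disc around $\tau_0$ that depends on neither $L$ nor the data. It is bounded there by $Cn$, where $n$ now counts the events in $(0,2L]$.

By (2) and the formula for $\Phi$, the density $p_{2L}(\theta(\tau))$ also extends to this disc, with modulus at most $C^{n+1}$. Hence $b_L$ is holomorphic on the disc, and
$$
|b_L|\le\sum_nnC^{n+2}\frac{(4L)^n}{n!}\le Ce^{CL}.
$$

Apply the two-constants theorem to $b_{L+1}-b_L$ on each half-disc. It bounds the modulus by $Ce^{-cL\varpi}e^{CL(1-\varpi)}$, where $\varpi$ is the harmonic measure of the real diameter. Near $\tau_0$, $\varpi$ is close to one. So $b_L$ converges uniformly on a smaller disc, and $b$ is analytic.

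By Step 2, $b$ is not identically zero, so it has only isolated zeros on each curve. The curves are parallel lines in the new coordinates, and Fubini's theorem proves (b).

It remains to prove the equivalence. Under (S), $B_0\circ\mathcal I^{-1}$ is continuous and nonzero, and admissible $\psi$ are dense. Under (F), the map $\psi\mapsto v_\psi$ is onto $\mathbb H_0$. In the stated cases, some admissible $\psi$ therefore has $B_0[v_\psi]\ne0$.

If $M/\sqrt T$ does not tend to zero, take a subsequence along which it has a limit in $(0,\infty]$. By (4), the normalized error either has a normal limit with nonzero mean or diverges. So (5) fails. The converse is Theorem 2. ∎

### A.5. Proof of Theorem 4

Insert (A.3) into $\ell^o$. Every time point has net weight one, and every interior boundary term cancels. Thus
$$
E^\circ\Big|D\ell^o(\theta)[v]-\int_0^TU_t[v]\,\mathsf m(dt)-R_0^+[v]-R_T^-[v]\Big|\le CMe^{-cs}\|v\|_1 .
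$$
Take $C_0=1/c$, so that $Me^{-cs}\le1$. Then
$$
E^\circ D\ell^o(\theta)[v]=T\Gamma_\theta[v]+O(\|v\|),\qquad D\ell^o(\theta_0)[v_\psi]=\sqrt T\,S_T(v_\psi)+O_p(1).
$$
The windows in $\ell^o$ form three families of disjoint intervals, and Lemma 5 applies to each family. Steps 2 and 3 of Section A.3 therefore hold with $M$ replaced by $1$ and with no sum of boundary terms. This gives the stated expansion. Regularity and efficiency follow as before. ∎
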